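# Selection with Structural Information Is as Easy as Searching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many comparisons are needed to find the median, or any other rank, when a partial order $P$ on the input is known in advance. For sorting and searching, the information-theoretic bound has been known to be tight since the 1980s. For selection, tight bounds were known only for special orders, such as heaps and sorted matrices. We prove that in every poset, every rank can be selected without error using $O(\log i(P))$ expected comparisons, where $i(P)$ is the number of ideals. More precisely, for any fixed $\gamma>0$, the cost of rank $k$ is at most a constant times the largest classical lower bound among the ranks $(1\pm\gamma)k\pm 2$. Consequently, the information-theoretic bound is tight for the hardest rank of every poset. We also show that the nearby ranks cannot be ignored. These results count only comparisons. A polynomial-time algorithm attains the first bound up to a factor $O(\log\log n)$.

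## 1 Introduction

Finding the median of $n$ unrelated elements takes $\Theta(n)$ comparisons. When some relations are already known, far fewer may suffice. The known relations form a directed acyclic graph, whose transitive closure is a poset $P$. The basic question is which property of $P$ determines the remaining cost.

Fan and Kang [2025] answer in terms of the width $w$ of $P$. Their algorithm finds the median with $O((\log n+w\log(n/w))\log n)$ expected comparisons. Width gives only a partial answer, because a decomposition into $w$ chains forgets all relations between the chains. Kaplan et al. [2019] pointed out the general gap: there was no characterization of when the information-theoretic bound for selection is tight, and no other general technique giving a tight lower bound.

We show that two elementary lower bounds suffice for every poset, provided that one also looks at nearby ranks. The first counts the possible sets of $k$ smallest elements. The second counts the elements that still compete for rank $k$ once this set is known.

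### 1.1 Related Works

#### 1.1.1 Sorting and Searching with Structural Information

- **Sorting.** Kahn and Saks [1984] showed that $O(\log e(P))$ comparisons suffice, where $e(P)$ is the number of linear extensions. Efficient algorithms came later [Kahn and Kim, 1995, Haeupler et al., 2025].
- **Searching.** Linial and Saks [1985a,b] showed that locating a *given* value among the elements takes $\Theta(\log i(P))$ comparisons. In selection the threshold value is unknown, and binary search for it loses a factor $\log n$.

#### 1.1.2 Selection with Structural Information

- **Special orders.** Optimal deterministic algorithms are known for sorted lists and $X+Y$ [Frederickson and Johnson, 1982], sorted matrices [Frederickson and Johnson, 1984] and binary heaps [Frederickson, 1993]. Kaplan et al. [2019] simplified several of them using the soft heaps of Chazelle [2000]. They also treat heap-ordered trees, with an upper bound that refers to rank $3k$.
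- **General orders.** Applying the algorithm for sorted lists to a chain decomposition [Dilworth, 1950] gives $O(w\log(2+k/w))$ comparisons. This already improves the bound of Fan and Kang. Kaplan et al. refine it to $O(w+\sum_l\log(k_l+1))$, where chain $l$ holds $k_l$ of the $k$ smallest elements.
- **Lower bounds.** The bounds we use go back to Fussenegger and Gabow [1979]. Cremer [2026] states and refines them for arbitrary posets.

### 1.2 Our Results

An *ideal* is a downward closed set. Let $i(P)$ be the number of ideals and $s_k$ the number of ideals of size $k$. Let $V(P,k)$ be the least worst-case expected number of comparisons of a zero-error randomized algorithm that finds the $k$-th smallest element.

**Selection Is as Easy as Searching.** Our first result is the analogue for selection of the theorems of Kahn–Saks and Linial–Saks.

**Theorem 1 (Main Result 1).** *For every poset $P$ and every rank $k$, we have $V(P,k)=O(\log i(P))$. Moreover,*
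$$\max_k V(P,k)=\Theta\big(\log \max_k s_k\big).$$

Since $\log i(P)\le w\log(1+n/w)$, this is never worse than the width bound for the median, and it can be much better. For a chain of $n/2$ elements beside a stack of antichains of size $\log n$, it gives $O(\log n)$ instead of $O(\log^2 n)$. For the Boolean lattice of dimension $d$, where $\log i(P)=O(w)$ [Kleitman, 1969], it gives $O(w)$ instead of $O(w\log d)$.

**A Bound for Each Rank.** Let $b_k$ be the largest number of maximal elements of an ideal of size $k$, or of minimal elements of the complement of an ideal of size $k-1$. Define
$$\Lambda_k=\max\{\log s_{k-1},\ \log s_k,\ b_k-1\}.$$

**Theorem 2 (Main Result 2).** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, for every poset $P$ and every rank $k$,*
$$\Lambda_k\le V(P,k)\le C_\gamma\max\big\{\Lambda_j:\ |j-k|\le\gamma\min(k,n-k)+2\big\}.$$

In particular:

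- $V(P,k)=\Theta(\Lambda_k)$ whenever $\Lambda_j=O(\Lambda_k)$ throughout this window of ranks.
- Counting ideals recovers, in expectation, the comparison bounds $O(k)$ for binary heaps and $O(w\log(2+k/w))$ for sorted lists.

The window cannot be removed, nor even reduced to radius $n^{o(1)}$.

**Theorem 3.** *For all integers $q\ge2$ and $t\ge1$, there is a poset with $n\le(2t)^{O(q\log q)}$ elements whose median rank $k$ satisfies $\Lambda_k>0$ and*
$$V(P,k)=\Omega(q/\log q)\cdot\max_{|j-k|\le t}\Lambda_j .$$

**Running Time.** Like the theorems of Kahn–Saks and Linial–Saks, Theorems 1 and 2 do not bound the time spent choosing comparisons. One of our reductions gives an efficient algorithm at a small loss.

**Theorem 4.** *A polynomial-time zero-error algorithm selects any rank with $O(\log i(P)\cdot\log\log(4+n/w))$ expected comparisons.*

## 2 Preliminary

### 2.1 Selection with a Known Partial Order

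We write $\preceq$ for the known order on the $n$ elements, and $<$ for the hidden total order extending it. "Minimal" and "maximal" refer to $\preceq$, while "smallest" and "largest" refer to $<$. The sets ${\downarrow}X$ and ${\uparrow}X$ are the downward and upward closures of $X$, and both include $X$. Logarithms are binary.

Let $I$ be the set of the $k$ smallest elements. Define $S(P,k)$ like $V(P,k)$, but for the task of finding $I$. Then $V(P,k)\le S(P,k)+b_k-1$, and $b_k\le w$.

Throughout, $A$ is any number with $A\ge\max(2,\log i(P))$. Ideals correspond to antichains, so $A$ remains valid for every subposet. Also $w\le A$ and $\log n\le A$.

**Lemma 5 (Classical Lower Bound).** $V(P,k)\ge\Lambda_k$.

### 2.2 Algorithms That Know a Prior

By the minimax theorem [Yao, 1977], it suffices to design, for each distribution on linear extensions, an always-correct algorithm with small average cost. By continuity, we may assume that the distribution has full support.

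In the rules of an algorithm, $\Pr$ is the probability conditional on the history so far, and $p(x)=\Pr[x\in I]$. We use five standard facts.

- **(F1) Charging.** Suppose that each action of some type comes with an event whose conditional probability is at least $\beta$ when the action is taken. Then the expected number of actions is at most $1/\beta$ times the expected number of these events that occur.
- **(F2) Maximal inequality.** If an event now has conditional probability at most $a$, the chance that this probability ever reaches $a'$ is at most $a/a'$.
- **(F3) Information budget.** The conditional mutual informations between $I$ and successive observations have expected sum at most $H(I)\le A$.
- **(F4) Search trees** [Gilbert and Moore, 1959]. For every positive probability vector $\pi$ on an ordered set, some binary search tree has each leaf $K$ at depth at most $\log(1/\pi_K)+2$.
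- **(F5) Monotonicity** [Fortuin et al., 1971]. Let $Y$ be uniform among the ideals between two ideals $L\subseteq U$. Increasing events of $Y$ are nonnegatively correlated. Hence the probability that $x\in Y$ does not decrease when $L$ or $U$ is enlarged.

## 3 Selection in Narrow Posets

This section finds $I$ with $O(A+w^4)$ expected comparisons. Section 4 removes the second term.

### 3.1 Algorithm

Partition $P$ into chains $C_1,\dots,C_w$. Put $K_l(J)=|J\cap C_l|$, and let $C_T$ be the union of the chains with index in $T$.

**High-Level Idea:** If we could ask whether $x\in I$, we would search the chains one after another. Each search tree would be fitted to the results on the earlier chains, and the total cost would be $O(A)$. In selection, those results may be unavailable until the very end. We show that a good tree for a chain can be chosen from much less information: a single element, called an *anchor*, that the earlier chains leave undetermined. All chains can then be searched together. The algorithm registers the elements that these searches are likely to visit and keeps them approximately ordered.

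**Algorithm Description:** An element $y$ is *free* for $(J,T)$ if
$$y\notin{\downarrow}(J\cap C_T)\quad\text{and}\quad y\notin{\uparrow}(C_T\setminus J).$$
A search tree on a chain $x_1\prec\dots\prec x_m$ has internal nodes $x_1,\dots,x_m$ and leaves $0,\dots,m$. The search for an ideal $J$ goes right at $x_j$ exactly when $x_j\in J$. Lemma 6 assigns to each element a search tree on its chain.

The algorithm keeps a list of anchors. Given an ideal $J$, scan this list starting from $T=\emptyset$. An anchor is *valid* for $J$ if it is free for $(J,T)$ when scanned, and in that case its chain is added to $T$. Let $T(J)$ be the final set. Let $\mathrm{Path}(J)$ be the set of elements visited by the searches for $J$ in the trees of its valid anchors.

At most one anchor per chain is valid for $J$. Appending anchors can only enlarge $\mathrm{Path}(J)$.

**Algorithm 1: Selection in a Narrow Poset.** Let $\varepsilon=1/100$. Start with no anchors, no registered elements and $Z=\emptyset$. Run four tournaments (Lemma 7) on the registered elements: one for each $\theta\in\{0.43,0.63\}$ and each direction of the order. Repeatedly apply the first applicable rule.

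1. Perform a pending step of a tournament, or of the settling routine for $Z$ (Lemma 8).
2. If some $y$ has $\Pr[y\text{ is free for }(I,T(I))]\ge\varepsilon$, append $y$ to the anchors. From each chain, add to $Z$ the first element $\succeq y$ and the last element $\preceq y$, when they exist. Keep $Z$ fully sorted.
3. If some unregistered $x$ has $\Pr[x\in\mathrm{Path}(I)]\ge\varepsilon$, register $x$.
4. Let $J$ be the most probable value of $I$. If the largest element of $J$ is smaller than the smallest element of $P\setminus J$, return $J$.

### 3.2 Analysis

The first lemma says that choosing trees from anchors alone costs only $O(\log A)$ extra steps per chain. Its proof normalizes a maximum of likelihoods, as in universal coding [Shtarkov, 1987].

**Lemma 6 (Anchored Search Trees).** *The trees can be chosen so that $|\mathrm{Path}(J)|\le A+w(\log A+3)$ for every list of anchors and every ideal $J$.*

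Sorting the registered elements would be too expensive. The next routine plays the role of a soft heap, with error measured in probability rather than in rank. A routine is *idle* when it has no pending step. Both routines below may be interleaved with arbitrary other comparisons.

**Lemma 7 (Lazy Tournament).** *Let $\theta,\varepsilon>0$ with $\theta+\varepsilon<1$. Suppose that $N$ elements are registered adaptively. There is a routine that makes $O_\varepsilon(\mathbb E N)$ expected comparisons and, whenever idle, guarantees*
$$\Pr[I\text{ contains a registered }x\text{ with }p(x)\le\theta]\le\theta+\varepsilon .$$

For the reversed order, the same bound holds for the event that $I$ misses a registered $x$ with $1-p(x)\le\theta$.

To know which anchors are valid, we need nearly certain answers to a few questions of the form "is $z\in I$?". The next routine supplies them and pays the term $A$ only once.

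**Lemma 8 (Settling).** *Let $0<\varepsilon<1/2$, and let $Z$ grow adaptively. There is a routine that makes $O_\varepsilon(A+w^2\,\mathbb E|Z|)$ expected comparisons and, whenever idle, guarantees $p(z)\le\varepsilon$ or $p(z)\ge1-\varepsilon$ for every $z\in Z$.*

Together these lemmas give the guarantee for Algorithm 1.

**Theorem 9.** $S(P,k)=O(A+w^4)$.

The two routines appear in Appendix A, and all proofs appear in Appendix B.

## 4 Selection in General Posets

### 4.1 Motivation and Overview

A poset with few ideals has few antichains, so a sparse random sample is unlikely to contain a large one.

**Lemma 10 (Sampling Reduces Width).** *Let $0<\rho<1$. If a random set $R$ contains each antichain $X$ with probability at most $\rho^{|X|}$, then $\mathbb E\,\mathrm{width}(R)\le1+2A/\log(1/\rho)$.*

Taking every $b$-th element of each chain, a standard device for sorted lists, approximately preserves ranks. Random offsets make Lemma 10 applicable.

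**Lemma 11 (Thinning).** *Partition $P$ into at most $w$ chains, and let $b\ge2$ be an integer. Form $R$ by taking every $b$-th element of each chain, with independent uniform offsets. Then $|R|\le n/b+w$ and $\mathbb E\,\mathrm{width}(R)\le1+2A/\log b$. Moreover, finding the $k'$ smallest elements of $R$ for two values of $k'$ yields ideals $L\subseteq I\subseteq U$ with $|U\setminus L|\le4wb$.*

With $\log b\approx A^{3/4}$, the sample is narrow enough for Theorem 9, and only $2^{O(A^{3/4})}$ elements remain. We handle them by a variant of LazySelect [Floyd and Rivest, 1975].

### 4.2 Algorithm Description

Let $D=\lceil A^{1/8}\rceil$ and $c_0=A$, and put
$$m_j=200AD^j,\qquad c_j=\min\Big(A,\ 1+\frac{2A}{j\log D}\Big)\ \ (j\ge1),\qquad \rho_j=\frac{c_j}{AD^{j}} .$$

**Algorithm 2: LazySelect with Structure.** Maintain the set $W$ of undecided elements and the number $k'=|I\cap W|$. Stages run from $j=\lceil\log n\rceil$ down to $0$. In stage $j$, write $m=m_j$ and repeat the following attempt while $k'>m/2$.

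1. Draw $s=(200D)^2$ elements of $W$ uniformly with replacement. Let $z$ be the $r$-th smallest, where $r\in\{1,\dots,s\}$ makes $r/(s+1)$ closest to $(k'-m/4)/|W|$.
2. Put each element of $W$ into $R$ independently with probability $\rho_j$. Partition $R$ into $\mathrm{width}(R)$ chains.
3. Find $X=\{x\in R:x\le z\}$ one chain at a time. For each chain, use the tree (F4) for the current conditional distribution of the answer.
4. Let $L=W\cap{\downarrow}X$ and $U=W\setminus{\uparrow}(R\setminus X)$. If $|U|\le k'$ and $|L|\ge k'-m/2$, declare $L\subseteq I$, remove $L$ from $W$ and update $k'$.

Complete the stage by doing the same in the reversed order, until $|W|-k'\le m/2$. After the last stage, apply linear-time selection [Blum et al., 1973] to $W$.

### 4.3 Complexity Analysis

The pivot is accurate enough that all but $O(c_j)$ of the bits learned in Step 3 are information about $I$. By (F3), this information is paid for only once over the whole run.

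**Theorem 12.** $S(P,k)=O(A+A^{1/4}\log n)$.

Lemma 11 and Theorems 9 and 12 together give $V(P,k)=O(\log i(P))$.

## 5 Localizing to Nearby Ranks

### 5.1 Algorithm

For Theorem 2 we must discard ideals whose size is far from $k$. We grow an ideal behind a barrier of registered elements, as in the heap selection of Kaplan et al. [2019]. Here elements that very probably belong to $I$ are passed without any comparison.

**Algorithm 3: Trimming.** The parameters are $\gamma\in(0,1]$ and an integer $t\ge\gamma k$. Let $\eta=\gamma/8$, and run one tournament with $\theta=1-\eta$ and $\varepsilon=\eta/2$. Start with $U=\emptyset$. Apply the following rules until none applies or $|U|=k+t$.

1. Perform a pending step of the tournament.
2. Take an unregistered minimal element $x$ of $P\setminus U$. Add it to $U$ if $p(x)>1-2\eta$, and register it otherwise.
3. Add to $U$ a registered element $x\notin U$ with $p(x)>1-\eta$.

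### 5.2 Analysis

A registered element has a constant chance of staying on the barrier forever. The cost therefore depends only on the final barrier.

**Lemma 13 (Trimming).** *Let $k\ge1$, $\gamma\in(0,1]$, and let $t\ge\gamma k$ be an integer. Let $\mathcal U$ be the family of ideals with size in $[k,k+t]$. Suppose that each has at most $B$ maximal elements, and that its complement has at most $B$ minimal elements. Then*
$$S(P,k)=O_\gamma\Big(B+\max_{U\in\mathcal U}S(U,k)\Big).$$

Applying this lemma once in each direction leads to Theorem 2.

## Conclusion

For every partial order, selection costs at most a constant factor more than searching. Up to a small perturbation of the rank, its cost is determined by the number of possible answers and the size of their boundaries. Three questions remain open:

- Can deterministic algorithms achieve the same bounds?
- Can the bounds be achieved in polynomial time?
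- What determines the cost of one exact rank? By Theorem 3, a new kind of lower bound is needed.

## A Algorithms Deferred from Main Text

**Algorithm 4: Lazy Tournament.** For $h\ge0$, let $\theta_h=\theta+\varepsilon-\varepsilon/(h+2)$. Use the binary tree whose leaves are $1,2,\dots$ and whose nodes of height $h$ are the dyadic blocks of $2^h$ leaves. A node is *complete* when all its leaves have been used. Maximal complete nodes are called *roots*. Leaves are used from left to right, so the roots have distinct heights.

A label is an element or a dummy $\infty$, which exceeds all elements and has $p(\infty)=0$. A step applies the first applicable rule.

1. If a registered $x$ has $p(x)\le\theta$ and labels no leaf, label the next unused leaf with $x$.
2. If a leaf has a label $x$ with $p(x)>\theta_0$, change its label to $\infty$.
3. Call a complete node of height $h\ge1$ *stale* if it has no label, or has a label $u$ with $p(u)>\theta_h$. Give a lowest stale node the smaller of its children's labels.

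Each root also stores the smallest label among the roots of its own or greater height. These minima are updated after every step.

**Algorithm 5: Settling.** Call $z\in Z$ *doubtful* if $\varepsilon<p(z)<1-\varepsilon$. For a chain $C_l=\{x_1\prec\dots\prec x_m\}$ and $0\le t\le m$, define
$$f(t)=\Pr[z\in I,\ K_l(I)<t],\qquad g(t)=\Pr[z\notin I,\ K_l(I)>t].$$
For each pair $(z,l)$, store at most one *guess* $t_l$. A step takes a doubtful $z$ and first discards each of its guesses with $f(t_l)+g(t_l)>\varepsilon$. It then does one of the following.

1. If some chain $C_l$ has no guess for $z$, take the largest $t$ with $f(t)\le\varepsilon/4$. If $g(t)\le\varepsilon/4$, store $t$ as the guess. Otherwise compare $z$ with $x_{t+1}$.
2. If every chain has a guess, perform a *test*. Let $J$ consist of the first $t_l$ elements of each chain $C_l$. Find the largest element $a$ of $J$ and the smallest element $b$ of $P\setminus J$, and compare them if both exist.

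## B Proofs Deferred from Main Text

### B.1 Proof for Lemma 5

A zero-error algorithm is a mixture of correct deterministic trees. At a leaf of such a tree, the output $z$ is comparable to every element in the order generated by $P$ and the answers. Otherwise two consistent total orders would give $z$ different ranks. So the leaf determines the sets of the $k-1$ and of the $k$ smallest elements.

For each ideal of size $k$, choose a linear extension that begins with it. These inputs reach distinct leaves, whose average depth is at least $\log s_k$. The same argument gives $\log s_{k-1}$.

Now fix an input that begins with an ideal $J$ of size $k$. Each maximal element $x\ne z$ of $J$ is joined to $z$ by an increasing path of known relations inside $J$. The first step is not a relation of $P$, so it is a comparison in which $x$ is the smaller element. These comparisons are distinct. Together with the reversed argument, this gives $b_k-1$. ∎

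### B.2 Proof for Lemma 6

**1. The tree of an element.** Let $y=x_h$ lie in the chain $C_l=\{x_1\prec\dots\prec x_m\}$, and put ${\uparrow}x_{m+1}=\emptyset$. For $h-1\le K\le m$, let $n_K$ count the ideals between $P\setminus{\uparrow}y$ and $P\setminus{\uparrow}x_{K+1}$. Thus $n_{h-1}=1$. For $K\ge h$, the fraction of these ideals that contain $x_K$ is
$$r_K=1-\frac{n_{K-1}}{n_K}\le\ln\frac{n_K}{n_{K-1}},$$
and it is positive. Hence $\sum_{K\ge h}r_K\le\ln n_m\le A$.

Define $r_K$ for $K<h$ by the same construction in the reversed order. Then $\sum_Kr_K\le2A$. By (F4), there is a tree with each leaf $K$ at depth at most $\log(1/r_K)+\log A+3$. Assign this tree to $y$.

**2. The key inequality.** Let $Y$ be a uniformly random ideal of $P$. Suppose that $y$ is free for $(J,T)$, and let $K=K_l(J)$. We claim that
$$\mathbb P\big[K_l(Y)=K\ \big|\ Y\cap C_T=J\cap C_T\big]\le r_K. \tag{1}$$
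By symmetry, assume $K\ge h$. Conditioning further on $K_l(Y)\le K$ can only increase the left side. It then becomes the probability that $x_K$ lies in a uniform ideal between
$$L={\downarrow}(J\cap C_T)\quad\text{and}\quad U=P\setminus\big({\uparrow}(C_T\setminus J)\cup{\uparrow}x_{K+1}\big).$$
Since $y$ is free, $L\subseteq P\setminus{\uparrow}y$. Enlarge $U$ to $P\setminus{\uparrow}x_{K+1}$, and then enlarge $L$ to $P\setminus{\uparrow}y$. By (F5) the probability does not decrease, and its final value is $r_K$.

**3. Summation.** Multiply (1) over the valid anchors of $J$, in order. The product of the left sides is the probability that $Y$ agrees with $J$ on $C_{T(J)}$, which is at least $2^{-A}$. So the terms $\log(1/r_K)$ sum to at most $A$. There are at most $w$ valid anchors, and the lemma follows. ∎

### B.3 Proof for Lemma 7

**1. The guarantee.** By induction on height, the label of a node never decreases under $<$. A label is therefore known to be at most every current label below it.

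When the routine is idle, every registered $x$ with $p(x)\le\theta$ labels a leaf. The smallest root label $a$ is known to satisfy $a\le x$ for all such $x$, and $p(a)<\theta+\varepsilon$. If one such $x$ lies in $I$, then so does $a$.

**2. The leaves.** When $x$ is placed on a leaf, $p(x)\le\theta$. By (F2), with probability at least $1-\theta/\theta_0\ge\varepsilon/2$ it is never removed. This event occurs for at most one placement of each element. By (F1), the number $\ell$ of used leaves satisfies $\mathbb E\ell\le2\,\mathbb EN/\varepsilon$. Each leaf accounts for at most two steps.

**3. The internal nodes.** Consider a step that replaces the label $u$ of a node of height $h$. The label $u$ came from a child, whose current label is some $a\ge u$. Rule 2 does not apply and the node is a lowest stale node, so $p(a)\le\theta_{h-1}$. The event $\{u\in I,\ a\notin I\}$ therefore has probability at least
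$$\delta_h=\theta_h-\theta_{h-1}=\frac{\varepsilon}{(h+1)(h+2)}.$$

For a fixed node and child these events are disjoint, because every label taken from that child from now on is at least $a$. At most $\ell/2^h$ nodes of height $h$ become complete. By (F1), the expected number of steps at height $h$ is at most $(1+2/\delta_h)\,\mathbb E\ell/2^h$.

A step at height $h$ costs at most $h+2$ comparisons, including the updates at the roots. Summing over $h$ gives $O(\mathbb E\ell/\varepsilon)$. ∎

### B.4 Proof for Lemma 8

The routine is idle exactly when no element is doubtful, so only the cost needs proof. Rule 1 is well defined because $f(0)=g(m)=0$.

**1. Comparisons in Rule 1.** When $z$ is compared with $x=x_{t+1}$, we have
$$\Pr[z\in I,\ x\notin I]=f(t+1)>\varepsilon/4,\qquad \Pr[z\notin I,\ x\in I]=g(t)>\varepsilon/4 .$$
Each outcome excludes one of these two events. The new distribution of $I$ thus has relative entropy at least $\log\frac1{1-\varepsilon/4}\ge\varepsilon/4$ with respect to the old one. So the comparison has mutual information at least $\varepsilon/4$ with $I$. By (F3), there are at most $4A/\varepsilon$ such comparisons in expectation.

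**2. Guesses.** The quantity $f(t)+g(t)$ is the conditional probability of a fixed event, and it is at most $\varepsilon/2$ when $t$ is stored. By (F2), the guess is never discarded with probability at least $1/2$. By (F1), at most $2w\,\mathbb E|Z|$ guesses are stored in expectation.

**3. Tests.** A test costs at most $2w$ comparisons. It ends in one of three cases.

- If $|J|=k$ and $a<b$, then $I=J$, and $z$ is never doubtful again.
- If $|J|>k$, or if $|J|=k$ and $a>b$, then $a\notin I$. For the chain of $a$, we have $f(t_l)=p(z)$ from then on.
- If $|J|<k$, then $b\in I$. For the chain of $b$, we have $g(t_l)=1-p(z)$ from then on.

In the last two cases, the next step for $z$ discards a guess. So there are no more tests than stored guesses, and the tests cost $O(w^2\,\mathbb E|Z|)$ in expectation. ∎

### B.5 Proof of Theorem 9

Assume $0<k<n$. The output of Algorithm 1 is correct by the check in Rule 4. We first show that whenever Rule 4 is reached, some value of $I$ has probability at least $0.36$.

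**1. The valid anchors are nearly known.** Let $Z_1=\{z\in Z:p(z)\ge1-\varepsilon\}$, and let $G$ be the event $I\cap Z=Z_1$. It fails only if $I$ misses the largest element of $Z_1$ or contains the smallest element of $Z\setminus Z_1$. Both elements are known, because $Z$ is sorted. Lemma 8 gives $\Pr[G]\ge1-2\varepsilon$.

By the construction of $Z$, the set of valid anchors depends only on $I\cap Z$. On $G$, therefore, $T(I)$ equals a fixed set $T$, and each chain in $T$ has a fixed tree.

Rule 2 does not apply, so every element is free for $(I,T)$ with probability less than $3\varepsilon$. Rule 3 does not apply, so every internal node of these fixed trees that the search for $I$ visits with probability at least $3\varepsilon$ is registered.

**2. The tournaments control all of $C_T$.** Let $\theta\in\{0.4,0.6\}$, and let $x=x_j$ lie in a chain $C_l$ with $l\in T$ and $p(x)\le\theta$. We claim that some registered $x'\preceq x$ has $p(x')\le\theta+3\varepsilon$.

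If $x$ is registered, take $x'=x$. Otherwise consider the first node on the path from the root to $x$ that is visited with probability less than $3\varepsilon$. Its leaves form an interval $[t,t']$ with $t<j\le t'$, so $\Pr[t\le K_l(I)<j]<3\varepsilon$. If $t=0$, then $p(x)>1-3\varepsilon$, which is false. So $x_t$ exists and is a proper ancestor of that node. It is registered, and $p(x_t)<p(x)+3\varepsilon$. This proves the claim.

The claim and Lemma 7, together with their reversals, give
$$\Pr[I\text{ contains some }x\in C_T\text{ with }p(x)\le\theta]\le\theta+0.04, \tag{2}$$
$$\Pr[I\text{ misses some }x\in C_T\text{ with }1-p(x)\le\theta]\le\theta+0.04. \tag{3}$$

**3. One ideal is likely.** Let $J={\downarrow}\{x\in C_T:p(x)>0.4\}$. By (3) with $\theta=0.6$, we have $\Pr[J\subseteq I]\ge0.36$.

Take any $y\notin J$. Every $x\in C_T$ with $x\succeq y$ has $p(x)\le0.4$, so (2) gives $\Pr[y\in{\downarrow}(I\cap C_T)]\le0.44$. Since $y$ is free with probability less than $0.03$,
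$$\Pr[y\in{\uparrow}(C_T\setminus I)]>0.53 .$$
By (3) with $\theta=0.4$, some $x\in C_T$ with $x\preceq y$ must have $p(x)<0.6$. This holds for every $y\notin J$, so (2) with $\theta=0.6$ gives $\Pr[I\subseteq J]\ge0.36$.

Both inclusions have positive probability, and $|I|=k$ always. Hence $|J|=k$ and $\Pr[I=J]\ge0.36$.

**4. The cost.** By (F1), Rule 4 runs fewer than three times in expectation. Each run costs at most $2w$ comparisons.

Each new anchor is valid with probability at least $\varepsilon$, and at most $w$ anchors are valid. So from any moment on, the expected number of further anchors is at most $w/\varepsilon$. The total number $\alpha$ of anchors thus satisfies $\mathbb E\alpha\le w/\varepsilon$ and
$$\mathbb E\alpha^2\le2\sum_{r\ge1}\mathbb E\big[\mathbf 1_{\alpha\ge r}\,(\alpha-r+1)\big]\le2(w/\varepsilon)^2 .$$
Since $|Z|\le2w\alpha$, keeping $Z$ sorted costs at most $\mathbb E|Z|^2=O(w^4)$. Settling costs $O(A+w^4)$.

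By (F1) and Lemma 6, the expected number of registered elements is $O(A+w\log A)=O(A+w^2)$. By Lemma 7, the tournaments cost the same order. Every type of step has finite expected count, so the algorithm terminates almost surely. ∎

### B.6 Proofs for Lemmas 10 and 11

*Lemma 10.* Let $u=\lfloor2A/\log(1/\rho)\rfloor+1$. There are at most $2^A$ antichains. So $R$ contains one of size $u$ with probability at most $2^A\rho^u\le2^{-A}$. The width never exceeds $A$, so its expectation is at most $u-1+A2^{-A}$. ∎

*Lemma 11.* The size bound is immediate. The elements of an antichain lie in different chains, so Lemma 10 applies with $\rho=1/b$.

An ideal $J$ meets each chain in a prefix. Therefore
$$\big|\,|J\cap R|-|J|/b\,\big|\le w. \tag{4}$$
Let $X^-$ and $X^+$ be the sets of the $\max(0,\lceil k/b-w\rceil)$ and $\min(|R|,\lfloor k/b+w\rfloor)$ smallest elements of $R$. By (4), $X^-\subseteq I\cap R\subseteq X^+$.

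Put $L={\downarrow}X^-$ and $U=P\setminus{\uparrow}(R\setminus X^+)$. Then $L\subseteq I\subseteq U$, with $L\cap R=X^-$ and $U\cap R=X^+$. Applying (4) to $L$ and $U$ gives
$$|U|-|L|\le b\,(|X^+|-|X^-|+2w)\le4wb. \qquad∎$$

### B.7 Proof of Theorem 12

Consider an attempt in stage $j$ of Algorithm 2, conditional on the earlier history. Each stage ends with $|W|\le m_j$, so $|W|\le Dm$ during the attempt.

Let $J=\{x\in W:x\le z\}$. Then $L\subseteq J\subseteq U$. If $|U|\le k'$, then $J\subseteq I$, so Step 4 never errs.

**1. The pivot.** Fix the hidden order. Then $|J|$ is distributed as $\lceil|W|\xi\rceil$, where $\xi$ is the $r$-th smallest of $s$ independent uniform numbers in $[0,1]$. This variable has mean $r/(s+1)$ and variance at most $1/(4s)$. Since $m\ge400$,
$$\mathbb E\big|\,|J|-(k'-m/4)\,\big|\le1+Dm\Big(\frac1s+\frac1{2\sqrt s}\Big)\le\frac m{100}. \tag{5}$$

**2. The chance of success.** Lemma 10 and $w\le A$ give $\mathbb E\,\mathrm{width}(R)\le c_j$. We now use the sampling argument of Clarkson and Shor [1989].

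Fix $J$ and $x\in J$, and let $u=|J\cap{\uparrow}x|$. Then $x\notin L$ with probability $(1-\rho_j)^u$, while $x$ is a maximal element of $X$ with probability $\rho_j(1-\rho_j)^{u-1}$. The maximal elements of $X$ form an antichain, so $\mathbb E|J\setminus L|\le c_j/\rho_j$. The same holds for $U\setminus J$, and hence
$$\mathbb E|U\setminus L|\le2c_j/\rho_j=m/100 .$$

By Markov's inequality, with probability at least $0.8$ both $|U\setminus L|$ and the deviation in (5) are at most $m/10$. In that case Step 4 accepts and the loop ends. Each stage thus makes $O(1)$ attempts in expectation.

**3. The cost of an attempt.** Step 1 costs $O(D^2)$. Condition on the history before Step 3, and let $c=\mathrm{width}(R)$. By (F4) and the chain rule, Step 3 has expected cost at most
$$H(X)+2c=\mathrm{MI}(X;I)+H(X\mid I)+2c,$$
where $\mathrm{MI}$ denotes mutual information.

Given $I$, the set $X$ is determined by one integer $d_l$ per chain of $R$, namely the difference between the two prefix lengths. An integer $d$ has a prefix-free code of length $|d|+2$, and $\sum_l|d_l|=|R\cap(J\triangle I)|$.

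Now average over Steps 1 and 2. The set $R$ is independent of $J$ and $I$, so (5) gives
$$\mathbb E\sum_l|d_l|=\rho_j\,\mathbb E\big|\,|J|-k'\,\big|\le\rho_jm/2=100c_j .$$
Apart from the mutual information, an attempt therefore costs $O(c_j+D^2)$ in expectation.

**4. Summation.** By (F3), the mutual informations of all attempts have expected sum at most $A$. Since $\log n\le A$ and $\log D\ge\frac18\log A$,
$$\sum_jc_j=O\Big(A+\frac{A\log A}{\log D}\Big)=O(A).$$
The terms $D^2$ contribute $O(A^{1/4}(1+\log n))$. The final selection costs $O(m_0)=O(A)$. ∎

### B.8 Proof for Lemma 13

If $n\le k+t$, then $P\in\mathcal U$ and there is nothing to prove. Otherwise run Algorithm 3.

**1. The chance of success.** Each element added to $U$ lies outside $I$ with conditional probability less than $2\eta$. Hence $\mathbb E|U\setminus I|\le2\eta(k+t)$. Reaching $|U|=k+t$ forces $|U\setminus I|\ge t$. By Markov's inequality, this has probability at most $2\eta(1+1/\gamma)\le1/2$.

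Otherwise the algorithm stops because no rule applies. Every minimal element $x$ of $P\setminus U$ is then registered and has $p(x)\le1-\eta$. Lemma 7 gives $\Pr[I\subseteq U]\ge\eta/2$, which also shows that $|U|\ge k$.

So the final $U$ always belongs to $\mathcal U$, and it contains $I$ with probability at least $\eta/4$.

**2. The cost.** By (F2), a newly registered element is later added to $U$ with probability at most $(1-2\eta)/(1-\eta)\le1-\eta$. If it is never added, it is one of the at most $B$ minimal elements of the final $P\setminus U$. By (F1), at most $B/\eta$ elements are registered in expectation. By Lemma 7, the expected cost is $O_\gamma(B)$.

**3. Verification.** Find the set $I'$ of the $k$ smallest elements of $U$, at expected cost at most $S(U,k)$. We have $I'=I$ exactly when the largest element of $I'$ is smaller than the smallest element of $P\setminus U$. Checking this takes at most $2B$ comparisons.

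If the check fails, start again with the current conditional distribution as the prior. The expected number of rounds is at most $4/\eta$. ∎

### B.9 Proofs of Theorems 1 and 2

**1. The bound $O(\log i(P))$.** Let $A=\max(2,\log i(P))$ and $b=\lceil2^{A^{3/4}}\rceil$. In Lemma 11, choose offsets for which $\mathrm{width}(R)\le1+2A^{1/4}$. By Theorem 9, the two selections in $R$ cost $O(A)$.

At most $4wb=2^{O(A^{3/4})}$ elements remain. By Theorem 12, finding $I$ among them costs $O(A)$. Finding the largest element of $I$ takes at most $w\le A$ further comparisons. So both $S(P,k)$ and $V(P,k)$ are $O(\log i(P))$.

**2. Theorem 2.** The lower bound is Lemma 5. If $\Lambda_k=0$, then $s_{k-1}=s_k=1$ and no comparison is needed. Otherwise put
$$t=\lfloor\gamma\min(k,n-k)\rfloor+1,\qquad \Lambda=\max_{|j-k|\le t+1}\Lambda_j\ge1 .$$
For each size in $[k-t,k+t]$ there are at most $2^\Lambda$ ideals. Each has at most $\Lambda+1$ maximal elements, and its complement has at most $\Lambda+1$ minimal elements. It suffices to deduce $S(P,k)=O_\gamma(\Lambda)$ from these properties. They are preserved when the order is reversed and $k$ is replaced by $n-k$. The case $k=0$ is trivial, so assume $1\le k\le n/2$.

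Lemma 13 reduces the problem to an ideal $U$ with $k\le|U|\le k+t$. If $|U|=k$, nothing remains to be done. Otherwise apply Lemma 13 to the reversal of $U$, with rank $|U|-k$, the same $t$, and $\gamma=1$. This reduces the problem to finding an ideal of size $k$ between $U$ and an ideal $L\subseteq U$ with $|L|\ge k-t$.

Let $L_0$ and $U_0$ be the intersection and the union of all ideals of size $k$ between $L$ and $U$. Only $W=U_0\setminus L_0$ is undecided. Every $x\in W$ satisfies
$$|L\cup{\downarrow}x|\le k\le|U\setminus{\uparrow}x| .$$
Hence some ideal between $L\cup{\downarrow}x$ and $(U\setminus{\uparrow}x)\cup\{x\}$ has size $k$, and $x$ is maximal in it. It follows that $|W|\le2^\Lambda(\Lambda+1)$.

The ideals of $W$ correspond to the ideals of $P$ between $L_0$ and $U_0$. These have $|W|+1$ possible sizes, all in $[k-t,k+t]$. So $i(W)\le(|W|+1)2^\Lambda=2^{O(\Lambda)}$, and Step 1 applied to $W$ completes the proof.

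**3. The hardest rank.** Let $M=\max_ks_k$. Lemma 5 gives $\max_kV(P,k)\ge\log M$.

If $X$ is an antichain of size $w$, then $({\downarrow}X\setminus X)\cup X'$ is an ideal for every $X'\subseteq X$. So $M\ge\binom w{\lfloor w/2\rfloor}\ge2^{(w-1)/2}$. Hence $\Lambda_j\le2\log M$ for all $j$, and Theorem 2 gives the matching upper bound. ∎

### B.10 Proof of Theorem 3

**1. The poset.** Let $s=2t+4$ and $d=q\lceil\log s\rceil$. Take a complete $q$-ary tree of depth $d$, and give each non-root node a chain of $s$ elements. A non-root node is *positive* if its depth is odd and *negative* otherwise. Two nodes are *related* if one is an ancestor of the other. Order whole chains as follows.

- A positive node lies below its positive descendants.
- A negative node lies above its negative descendants.
- A negative node lies below every unrelated positive node.

This relation is transitive, because descendants of unrelated nodes are unrelated. The number of elements is at most $2sq^d=s^{O(q\log q)}$.

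Given an ideal $J$, let $\alpha(v)$ count the elements of $v$'s chain that are inside $J$ if $v$ is positive, and outside $J$ if $v$ is negative. Call $v$ *active* if $\alpha(v)>0$ and *full* if $\alpha(v)=s$. Ideals correspond exactly to the functions $\alpha$ with two properties:

- (a) the proper ancestors of an active node that have its sign are full;
- (b) active nodes of opposite signs are related.

Let $N$ be the total size of the negative chains. Then $|J|=N+e$, where $e$ is the sum of $\alpha$ over positive nodes minus its sum over negative nodes. Put $k=N+t+2$. For $|j-k|\le t$, the ideals of sizes $j$ and $j-1$ have $1\le e<s$.

**2. The quantities $\Lambda_j$ are small.** Fix such an ideal, and let $x$ be a deepest active node. By (b), the active nodes of the opposite sign are ancestors of $x$. Let $v$ be the deepest of them, or the root if there are none.

By (a), all non-root proper ancestors of $v$ are full. Apart from these and $v$, every active node has the sign of $x$ and, by (b), is a descendant of $v$. Let $\beta$ be the sum of $\alpha$ over these descendants. Then
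$$e=\begin{cases}s-\alpha(v)+\beta&\text{if $v$ is negative,}\\ \alpha(v)-\beta&\text{if $v$ is positive,}\\ \beta&\text{if $v$ is the root,}\end{cases}$$
where in the last case $e>0$ forces $x$ to be positive.

In each case $\beta<s$, so no proper descendant of $v$ is full. By (a), the active proper descendants of $v$ are children of $v$. The ideal is thus determined by $v$ and at most $q+1$ values of $\alpha$. There are at most $2q^d(s+1)^{q+1}$ such ideals.

Adding or removing one element changes one value $\alpha(y)$ by one. By (a) and (b), $y$ must be $v$, a child of $v$, or a child of $x$. So $b_j\le2q+1$. Altogether, $\Lambda_j=O(q\log q\log s)$ for $|j-k|\le t$.

**3. Selection is expensive.** For a leaf $x$, define $J_x$ by making the non-root proper ancestors of $x$ full, setting $\alpha(x)=s/2$, and leaving all other nodes inactive. These are distinct ideals of size $k$, so $\Lambda_k>0$.

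Choose $x$ uniformly. Let the hidden order list $J_x$ and then its complement, each according to one fixed linear extension. The outcome of a comparison is determined by two queries of the form "is node $y$ on the path to $x$?". By the proof of Lemma 5, the algorithm must determine $J_x$, and hence $x$.

Answer a query by testing nodes one at a time, from the known part of the path towards $y$, until a test fails. This only reveals more, and each query causes at most one failed test. At each level the correct child is uniform and independent of the earlier tests. So $(q-1)/2$ tests fail in expectation before it is determined. Hence
$$V(P,k)\ge d(q-1)/4=\Omega(q^2\log s).$$

Finally, add a chain below or above the whole poset so that the chosen rank becomes the median. This at most doubles $n$ and affects neither estimate. ∎

### B.11 Proof of Theorem 4

We use the algorithm of Frederickson and Johnson [1982]; see also Kaplan et al. [2019]. Given $c$ sorted lists of total length $N$, it finds the $k'$ smallest elements in polynomial time with $O(c\log(2+N/c))$ comparisons. Minimum chain partitions can be computed in polynomial time without comparisons.

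Let $A=\max(2,\log i(P))$, and let $m$ be the number of undecided elements. While $m>64w$, apply Lemma 11 to them with $b=\lceil\sqrt{m/w}\,\rceil$. Then $|R|\le2wb$.

Partition $R$ into $c=\mathrm{width}(R)\le w$ chains, and perform the two selections by the algorithm for sorted lists. They cost
$$O\big(c\log b+c\log(4w/c)\big)=O(c\log b+w).$$
By Lemma 11, this is $O(A)$ in expectation.

Each round replaces $m/w$ by at most $4b\le4.5\sqrt{m/w}$. So there are $O(\log\log(4+n/w))$ rounds. A linear-time selection among the last $64w$ or fewer elements finds $I$, and at most $w$ more comparisons find its largest element. The algorithm never needs to know $A$. ∎
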